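\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\loss}{\mathcal{E}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bP}{\boldsymbol{P}}
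\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\hth}{\widehat{\boldsymbol{\theta}}}
\newcommand{\hTh}{\widehat{\boldsymbol{\Theta}}}
\newcommand{\hw}{\widehat{\omega}}
\newcommand{\Rad}{R_{\boldsymbol{\Theta}}}

\title{A Short Finite-Time Analysis of Average-Reward\\ Implicit Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit updates make temporal difference (TD) learning less sensitive to its step-size. In the average-reward setting, Kim, Cho and Laber obtained finite-time error bounds for projected implicit TD($\lambda$) under constant and polynomially decaying step-sizes of any initial size. We give a short, self-contained proof of both bounds, in a sharper form. The proof writes the iterate as the sum of its past increments and conditions each increment at the time it was made. It needs no mixing time, truncated eligibility trace or Poisson equation. When the features can represent constants, the recursion analyzed by Kim, Cho and Laber has one more projection than their displayed algorithm. We show that without it the bound for decaying step-sizes can fail, and that our proof recovers the bound once the projection radius exceeds $\sqrt2$ times the norm of the target.
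\end{abstract}

\section{Introduction}
Temporal difference (TD) learning estimates the value of a policy from a single trajectory of states and rewards. Its average-reward version \cite{TVR99} is suited to continuing tasks, but can become unstable when the step-size is large. Kim, Cho and Laber \cite{KCL} proposed an implicit variant that shrinks each step according to the observed features. Their main results, Theorems 4.4 and 4.5 of \cite{KCL}, bound the mean-square error of the projected method with no upper limit on the initial step-size.

The difficulty in proving such bounds is that the current noise $\bN_t$ is correlated with the current iterate. One must control $\E\langle \bN_t,\bY_t\rangle$, where $\bY_t$ is a quadratic function of the iterate. We use the identity
\begin{equation}\label{eq:key}
\E\langle \bN_t,\bY_t\rangle
=\E\bigl\langle \E(\bN_t\mid\F_1),\bY_1\bigr\rangle
+\sum_{k=1}^{t-1}\E\bigl\langle \E(\bN_t\mid\F_{k+1}),\,\bY_{k+1}-\bY_k\bigr\rangle ,
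\end{equation}
where $\F_k$ is the history up to time $k$. Each increment has the size of one step, and the conditional expectations decay geometrically in $t-k$. The whole sum therefore has the size of one step. What remains is a scalar recursion, which we solve once for both step-size schedules.

\subsection{Related Literature}
\paragraph{Discounted-Reward Setting.}
Two methods for handling Markovian noise are in common use. The first compares the iterate with its value one mixing time earlier. Bhandari, Russo and Singal \cite{BRS} used it for projected TD, and our one-step inequality follows their template. Srikant and Ying \cite{SY} removed the projection for small step-sizes, and Mitra \cite{Mitra} gave a simpler inductive proof in that regime. The method requires a choice of window and a separate treatment of the times before the window fills, and it loses a logarithm. Finite-time bounds for discounted implicit methods appear in \cite{KTL,KL}.

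The second method solves a Poisson equation \cite{BMP}, establishes regularity of the solution, and then sums by parts or perturbs the Lyapunov function \cite{KY}. Recent examples are \cite{LXZ,LO}. For TD($\lambda$), the equation is posed on a chain that includes the eligibility trace. Identity \eqref{eq:key} is an elementary relative of this method. Both rest on the summability of $\|\E(\bN_t\mid\F_k)\|$ in $t-k$, a mixingale condition \cite{McLeish}. Summing over future times $t$ constructs the Poisson solution. Summing over past times $k$, as we do, bounds the bias directly.

\paragraph{Average-Reward Setting.}
Tsitsiklis and Van Roy \cite{TVR99} proved convergence when the features cannot represent constants. Zhang, Zhang and Maguluri \cite{ZZM} removed this assumption and obtained finite-time bounds by working in a subspace. The drift inequality on that subspace is theirs, and we include a proof. Bounds without a logarithmic factor are known for explicit updates through the Poisson equation \cite{APM,HM}. In particular, Haque and Maguluri \cite{HM} cover projected average-reward TD($\lambda$). Tian et al.\ \cite{Tian} study different algorithms with the aim of improving the dependence on the condition number.

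The closest work is \cite{KCL} itself, which uses the first method together with a truncated trace. That proof also telescopes the iterate across the window, but bounds the increments in norm without conditioning on them.

\subsection{Contributions}
The algorithm and the theorems being reproved are due to \cite{KCL}. This paper adds the following.
\begin{itemize}
\item We derive both finite-time bounds from one inequality, proved in about a page. It uses two short lemmas, both proved here, in place of the seventeen supporting lemmas of \cite{KCL} and the results quoted there from \cite{BRS,ZZM}.
\item Under the same hypotheses, the bounds have no mixing-time factor, a faster transient, and a constant that does not depend on the step-size schedule.
\item We treat the case in which the algorithm displayed in \cite{KCL} differs from the recursion analyzed there, giving a counterexample and a sufficient condition on the radius. The main proof does not depend on this part.
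\end{itemize}

\section{Policy Evaluation in the Average-Reward Setting}
\paragraph{Problem Formulation.}
A fixed policy $\mu$ induces a Markov chain $\{S_t\}_{t\ge0}$ on a finite set $\mathcal S$, with transition matrix $\bP$ and rewards $R_t=r(S_t)\in[0,1]$. The initial state is fixed and arbitrary. Each state $i$ has a feature vector $\bphi(i)\in\R^d$. We write $\bphi_t=\bphi(S_t)$, and $\bPhi$ for the matrix with rows $\bphi(i)^\top$. The standing assumptions are those of \cite{KCL}.

\begin{assumption}
The chain is irreducible and aperiodic, $\bPhi$ has full column rank, and $\|\bphi(i)\|\le1$ for every $i$.
\end{assumption}

The chain then has a positive stationary distribution $\bpi$. By \cite[Theorem 4.9]{LP}, there are $m>0$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:ergodic}
\max_{i\in\mathcal S} d_{\mathrm{TV}}\{\bP^n(i,\cdot),\bpi\}\le m\rho^n,\qquad n\ge0 .
\end{equation}

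\paragraph{Linear Approximation.}
The goal is to estimate the average reward $\omega^\mu=\sum_i\pi_ir(i)$ and to approximate the differential value function by $\bPhi\bth$, up to a multiple of the all-ones vector $\be$. Let $\OO$ be the orthogonal complement of $\operatorname{span}\{\bth:\bPhi\bth=\be\}$, and let $\Pi_\OO$ be the orthogonal projection onto it. Only $\Pi_\OO\bth$ affects differences of values. We assume $\OO\neq\{0\}$, as is needed to define the constant $\Delta$ below. The loss of an estimate $\hTh_t=(\hw_t,\hth_t)$ is
\[
\loss_t:=\E\Bigl\{(\hw_t-\omega^\mu)^2+\bigl\|\Pi_\OO(\hth_t-\bth^*)\bigr\|^2\Bigr\},
\]
where $\bth^*$ is the TD fixed point of Lemma \ref{lem:drift}.

\section{Average-Reward Implicit TD($\lambda$)}
Fix $\lambda\in[0,1)$, a step-size ratio $c_\alpha>0$ and step-sizes $\beta_t>0$. The eligibility trace $\bz_t=\sum_{j=0}^t\lambda^j\bphi_{t-j}$ has norm at most $L:=1/(1-\lambda)$. Before projection, the method of \cite{KCL} moves $\hw_t$ and $\hth_t$ to
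\[
\hw_t+\frac{c_\alpha\beta_t}{1+c_\alpha\beta_t}(R_t-\hw_t)
\quad\text{and}\quad
\hth_t+\frac{\beta_t}{1+\beta_t\|\bz_t\|^2}\bigl\{R_t-\hw_t+(\bphi_{t+1}-\bphi_t)^\top\hth_t\bigr\}\bz_t .
\]
With a projection map $\Gamma$ and any fixed $\hTh_0\in\R^{d+1}$, the recursion is
\begin{equation}\label{eq:update}
\hTh_{t+1}=\Gamma\bigl\{\hTh_t+\beta_t\bD_t(\bA_t\hTh_t+\bb_t)\bigr\},
\end{equation}
where
\[
\bA_t=\begin{bmatrix}-c_\alpha&0\\-\bz_t&\bz_t(\bphi_{t+1}-\bphi_t)^\top\end{bmatrix},\quad
\bb_t=\begin{bmatrix}c_\alpha R_t\\R_t\bz_t\end{bmatrix},\quad
\bD_t=\begin{bmatrix}\frac1{1+c_\alpha\beta_t}&0\\0&\frac1{1+\beta_t\|\bz_t\|^2}\bI_d\end{bmatrix}.
\]

Let $\Ball$ be the ball $\{\|\bTh\|\le\Rad\}$, or the product $\{|\omega|\le R_\omega,\ \|\bth\|\le R_{\bth}\}$ with $\Rad^2=R_\omega^2+R_{\bth}^2$. Both choices occur in \cite{KCL}. Write $\Pi_\Ball$ for the Euclidean projection onto $\Ball$, and $\bPi$ for the orthogonal projection onto $\R\times\OO$. The recursion analyzed in \cite[Appendix B.1]{KCL} is \eqref{eq:update} with
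\begin{equation}\label{eq:Gamma}
\Gamma=\bPi\circ\Pi_\Ball .
\end{equation}
This map is non-expansive, takes values in $\Ball\cap(\R\times\OO)$, and fixes each point of that set. If $\be$ is not in the column space of $\bPhi$, then $\bPi$ is the identity, and taking $\Ball$ to be the ball gives Algorithm 1 of \cite{KCL}. Section \ref{sec:projection} treats that algorithm in the remaining case.

\section{Theoretical Analysis}
Let $\bA$ and $\bb$ be the means of $\bA_t$ and $\bb_t$ in steady state, that is, for the two-sided stationary chain with $\bz_t=\sum_{j\ge0}\lambda^j\bphi_{t-j}$. Put $\bM=\operatorname{diag}(\bpi)$, $\bP^{(\lambda)}=(1-\lambda)\sum_{j\ge0}\lambda^j\bP^{j+1}$, and
\[
Q(\by):=\by^\top\bPhi^\top\bM(\bI-\bP^{(\lambda)})\bPhi\by,\qquad
\Delta:=\min_{\by\in\OO,\ \|\by\|=1}Q(\by).
\]
The condition on the step-size ratio in \cite{KCL} is
\begin{equation}\label{eq:ratio}
c_\alpha\ge\Delta+\sqrt{L^4/\Delta^2-L^2},
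\end{equation}
which presupposes that the square root is real. The following lemma describes the mean dynamics. On $\R\times\OO$, its inequality is Lemma 2 of \cite{ZZM}.

\begin{lemma}\label{lem:drift}
We have $\Delta>0$. If \eqref{eq:ratio} holds, then $c_\alpha\ge L^2/\Delta\ge\Delta$ and
\[
\bx^\top\bA\bx\le-\frac\Delta2\|\bx\|^2+\Delta\|\bx-\bPi\bx\|^2\qquad\text{for all }\bx\in\R^{d+1}.
\]
In this case $\bA\bTh+\bb=0$ has exactly one solution in $\R\times\OO$, of the form $\bTh^*=(\omega^\mu,\bth^*)$.
\end{lemma}

\paragraph{Non-asymptotic Error Bounds.}
Let $u_0:=\min\{\|\hTh_0-\bTh^*\|^2,\,4\Rad^2\}$. In both theorems, $C$ is a constant depending only on $c_\alpha,\lambda,\Delta,\Rad,m$ and $\rho$. The proofs are in Appendix \ref{app:main}.

\begin{theorem}\label{thm:const}
Suppose that \eqref{eq:ratio} holds and $\bTh^*\in\Ball$. For any constant step-size $\beta_t=\beta>0$, the recursion \eqref{eq:update}--\eqref{eq:Gamma} satisfies
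\[
\loss_{t+1}\le e^{-\Delta\beta(t+1)}u_0+C\beta,\qquad t\ge0 .
\]
\end{theorem}

\begin{theorem}\label{thm:decay}
Suppose that \eqref{eq:ratio} holds and $\bTh^*\in\Ball$. For $\beta_t=\beta_0/(t+1)^s$ with any $\beta_0>0$ and $s\in(0,1)$, the recursion \eqref{eq:update}--\eqref{eq:Gamma} satisfies, for $t\ge0$,
\[
\loss_{t+1}\le\exp\Bigl[-\frac{\Delta\beta_0}{1-s}\bigl\{(1+t)^{1-s}-1\bigr\}\Bigr]u_0
+C\beta_0\exp\Bigl\{-\frac{\Delta\beta_0}{2}(1+t)^{1-s}\Bigr\}+2C\beta_t .
\]
\end{theorem}

\begin{remark}\label{rem:compare}
These bounds imply those of \cite{KCL}. In that paper, $\tau_\epsilon\ge1$ is the mixing time to accuracy $\epsilon$, $q=\max\{\rho,\lambda\}$, and the contraction rate carries the factor $\gamma=1/(1+\beta_0\max\{c_\alpha,L^2\})$.
\begin{itemize}
\item For $\beta_t=\beta$ and $h=\max\{1-\beta\gamma\Delta,q\}$, Theorem 4.4 of \cite{KCL} states that
\[
\loss_{t+1}\lesssim(1-\beta\gamma\Delta)^{t+1}\|\hTh_0-\bTh^*\|^2+\bigO\bigl(\beta\tau_\beta+h^{\tau_\beta}+\beta\tau_\beta th^t\bigr).
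\]
Since $c_\alpha\ge\Delta$, we have $e^{-\Delta\beta}\le1/(1+\Delta\beta)\le1-\beta\gamma\Delta$. Theorem \ref{thm:const} thus gives this bound with the remainder reduced to $\bigO(\beta)$.
\item For decaying step-sizes, Theorem 4.5 of \cite{KCL} states that, for some $c>0$,
\begin{equation}\label{eq:source}
\begin{aligned}
\loss_{t+1}\lesssim{}&\exp\Bigl[-\frac{\Delta\gamma\beta_0}{1-s}\bigl\{(1+t)^{1-s}-1\bigr\}\Bigr]\|\hTh_0-\bTh^*\|^2\\
&+\bigO\bigl\{\tau_{\beta_t}t\exp(-ct^{1-s})+\tau_{\beta_t}t^{-s}+q^{\tau_{\beta_t}}\bigr\}.
\end{aligned}
\end{equation}
Since $\gamma\le1$, Theorem \ref{thm:decay} gives this term by term, with $c=\Delta\beta_0/2$.
\end{itemize}
\end{remark}

\section{The Role of the Subspace Projection}\label{sec:projection}
In this section, $\Ball$ is the ball and $\bPhi\bth_{\be}=\be$ for some $\bth_{\be}$. Algorithm 1 of \cite{KCL} uses $\Gamma=\Pi_\Ball$, whereas the proof there uses \eqref{eq:Gamma}. The loss ignores the component of $\hth_t$ along $\bth_{\be}$, but that component determines when the ball projection acts. The two recursions can therefore have different losses.

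\begin{proposition}\label{prop:counter}
For $\Gamma=\Pi_\Ball$, there is an instance satisfying \eqref{eq:ratio} and $\|\bTh^*\|<\Rad$, with $s=3/4$, in which $\inf_t\loss_t>0$ while the right-hand side of \eqref{eq:source} tends to zero.
\end{proposition}

Thus \eqref{eq:source}, read as a statement about Algorithm 1, needs a further hypothesis. A somewhat larger radius is enough.

\begin{proposition}\label{prop:ball}
Suppose that \eqref{eq:ratio} holds and $\eta:=\|\bTh^*\|^2/\Rad^2<1/2$. Then the bounds of Theorems \ref{thm:const} and \ref{thm:decay} hold for $\Gamma=\Pi_\Ball$, with $\Delta$ replaced by $(1-2\eta)\Delta$ and with $C$ depending also on $\eta$. In particular, \eqref{eq:source} holds.
\end{proposition}

\begin{remark}
The constant step-size bound as printed in \cite{KCL} holds for either choice of $\Gamma$ whenever $\bTh^*\in\Ball$. Bernoulli's inequality gives $h^{\tau_\beta}+\Delta\beta\tau_\beta\ge1$, so that bound already follows from $\loss_{t+1}\le4\Rad^2$. The remainder in Theorem \ref{thm:const} and Proposition \ref{prop:ball} instead tends to zero with $\beta$.
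\end{remark}

\section{Conclusion}
The finite-time bounds for projected average-reward implicit TD($\lambda$) follow from three facts: the mean update has negative drift, the implicit rescaling changes a step only at second order, and the noise forgets each past increment geometrically. Boundedness of the iterates accounts for the absence of a step-size restriction. We have not determined the smallest radius that suffices when the subspace projection is omitted.

\appendix
\section{List of notations}
\begin{itemize}
\item $\F_k=\sigma(S_0,\dots,S_k)$; the iterate $\hTh_k$ is $\F_k$-measurable.
\item $\|\cdot\|$: Euclidean or operator norm; $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$: Frobenius inner product and norm.
\item $\bN_t=[\,\bA_t-\bA,\ \bb_t-\bb\,]\in\R^{(d+1)\times(d+2)}$: the noise.
\item $\bx_t=\hTh_t-\bTh^*$, \quad $\bg_t=\bA_t\hTh_t+\bb_t$, \quad $\bY_t=\bx_t\,[\,\hTh_t^\top,\ 1\,]$.
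\item $q=\max\{\rho,\lambda\}\in(0,1)$, \quad $\varepsilon_n=(n+1)q^n$.
\item In the appendices, $\lesssim$ and $\bigO(\cdot)$ hide constants depending only on $c_\alpha,\lambda,\Delta,\Rad,m,\rho$.
\end{itemize}

\section{Theoretical results}
\subsection{Proof of Main Theorems}\label{app:main}
Let $\beta_t=\beta_0/(t+1)^s$ with $s\in[0,1)$, so that $s=0$ is the constant schedule. For $t\ge1$ put $u_t=\E\|\bx_t\|^2$. Since $\hTh_t\in\Ball\cap(\R\times\OO)$, we have $\loss_t=u_t\le4\Rad^2$. We prove that
\begin{equation}\label{eq:master}
u_t\le\exp\Bigl(-\Delta\sum_{k=\ell}^{t-1}\beta_k\Bigr)u_\ell+C\beta_\ell\qquad\text{for all }0\le\ell\le t .
\end{equation}

\paragraph{(1) One Step.}
Let $t\ge1$. Then $\|\bx_t\|\lesssim1$ and $\|\bg_t\|\lesssim1$. Also $\|\bD_t\|\le1$ and $\|\bI-\bD_t\|\le\max\{c_\alpha,L^2\}\beta_t$. Because $\Gamma$ is non-expansive and fixes $\hTh_t$ and $\bTh^*$, we get $\|\hTh_{t+1}-\hTh_t\|\lesssim\beta_t$ and
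\[
\|\bx_{t+1}\|^2\le\|\bx_t+\beta_t\bD_t\bg_t\|^2\le\|\bx_t\|^2+2\beta_t\bx_t^\top\bg_t+\bigO(\beta_t^2).
\]
From $\bA\hTh_t+\bb=\bA\bx_t$ we have $\bx_t^\top\bg_t=\bx_t^\top\bA\bx_t+\langle\bN_t,\bY_t\rangle$. Lemma \ref{lem:drift} bounds the first term by $-\Delta\|\bx_t\|^2/2$. Hence
\[
u_{t+1}\le(1-\Delta\beta_t)u_t+2\beta_t\E\langle\bN_t,\bY_t\rangle+\bigO(\beta_t^2).
\]

\paragraph{(2) The Noise Term.}
For $k\ge1$, the matrix $\bY_k$ is $\F_k$-measurable, $\|\bY_k\|_F\lesssim1$, and $\|\bY_{k+1}-\bY_k\|_F\lesssim\beta_k$. Writing $\bY_t=\bY_1+\sum_{k=1}^{t-1}(\bY_{k+1}-\bY_k)$ and using the tower property on each term gives \eqref{eq:key}. Lemma \ref{lem:forget} states that $\|\E(\bN_t\mid\F_k)\|_F\lesssim\varepsilon_{t-k}$. Therefore
\[
|\E\langle\bN_t,\bY_t\rangle|\lesssim\varepsilon_{t-1}+\sum_{k=1}^{t-1}\varepsilon_{t-k-1}\beta_k\lesssim\varepsilon_t+\beta_t .
\]
The last step uses $\beta_k/\beta_t\le(t+1)/(k+1)\le t-k+1$ and $\sum_n(n+2)\varepsilon_n<\infty$. So there is $C_1\lesssim1$ with
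\begin{equation}\label{eq:scalar}
u_{t+1}\le(1-\Delta\beta_t)u_t+C_1\beta_t(\beta_t+\varepsilon_t).
\end{equation}
This also holds at $t=0$, after enlarging $C_1$. As $\varepsilon_0=1$ and $u_0\le4\Rad^2$, it suffices to check that $u_1\le u_0+\bigO(\beta_0+\beta_0^2)$. If $\|\bx_0\|\ge2\Rad$, then $u_1\le u_0$. Otherwise $\|\bg_0\|\lesssim1$, and we square $\|\bx_1\|\le\|\bx_0\|+\beta_0\|\bg_0\|$.

\paragraph{(3) The Scalar Recursion.}
If $\Delta\beta_\ell>1$, then $u_t\le4\Rad^2\Delta\beta_\ell$, which gives \eqref{eq:master}. Otherwise $0\le1-\Delta\beta_k\le e^{-\Delta\beta_k}$ for $k\ge\ell$. By \eqref{eq:scalar} and $\beta_k\le\beta_\ell$, the sequence $w_k=u_k-C_1\beta_\ell/\Delta$ satisfies
\[
w_{k+1}\le(1-\Delta\beta_k)w_k+C_1\beta_\ell\varepsilon_k,\qquad k\ge\ell .
\]
Iterate this, using $w_\ell\le u_\ell$ and $\sum_k\varepsilon_k=(1-q)^{-2}$. In both cases \eqref{eq:master} holds with
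\[
C=4\Rad^2\Delta+C_1/\Delta+C_1/(1-q)^2 .
\]

\begin{proof}[Proof of Theorem \ref{thm:const}]
Take $s=0$ and $\ell=0$ in \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decay}]
We split the horizon in half, a standard device (see, e.g., \cite{BM}). Let $\ell=\lceil t/2\rceil$. Applying \eqref{eq:master} from $0$ to $\ell$ and then from $\ell$ to $t+1$ gives
\[
u_{t+1}\le\exp\Bigl(-\Delta\sum_{k=0}^t\beta_k\Bigr)u_0+C\beta_0\exp\Bigl(-\Delta\sum_{k=\ell}^t\beta_k\Bigr)+C\beta_\ell .
\]
The first sum is at least $\beta_0\int_1^{t+1}v^{-s}\,dv$, the second is at least $(t+1)\beta_t/2$, and $\beta_\ell\le2\beta_t$.
\end{proof}

\subsection{Proofs for the Ball Projection Alone}
\begin{proof}[Proof of Proposition \ref{prop:counter}]
Take two states, each left with probability $1/4$, and let $\bPhi=\bI_2$, $r\equiv1$ and $\lambda=0$. Then $\Delta=1/4$ and $\bTh^*=(1,0,0)$, and $c_\alpha=5$ satisfies \eqref{eq:ratio}. Let $\Rad^2=1.01$, $\hTh_0=0$ and $\beta_t=\beta_0(t+1)^{-3/4}$ with $\beta_0<1$. The distance in \eqref{eq:ergodic} equals $2^{-n-1}$. Hence $\tau_{\beta_t}$ grows like $\log t$, and the right-hand side of \eqref{eq:source} tends to zero.

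We show that the linear functional
\[
J_t(\omega,\bth):=\theta(1)+\theta(2)-\omega/5-\beta_t\theta(S_t)
\]
stays small along every path. Write $(\omega,\bth)=\hTh_t$, and let $(\omega',\bth')$ be the next iterate before projection. Since the iterates are bounded,
\begin{align*}
\theta'(1)+\theta'(2)&=\theta(1)+\theta(2)+\beta_t\{1-\omega+\theta(S_{t+1})-\theta(S_t)\}+\bigO(\beta_t^2),\\
\omega'/5&=\omega/5+\beta_t(1-\omega)+\bigO(\beta_t^2),\\
\beta_{t+1}\theta'(S_{t+1})&=\beta_t\theta(S_{t+1})+\bigO(\beta_t^2+\beta_t-\beta_{t+1}).
\end{align*}
Subtract the last two lines from the first. The projection multiplies $(\omega',\bth')$ by a number in $(0,1]$, so
\[
|J_{t+1}(\hTh_{t+1})|\le|J_{t+1}(\omega',\bth')|\le|J_t(\hTh_t)|+\bigO(\beta_t^2+\beta_t-\beta_{t+1}).
\]
Summing from $J_0(\hTh_0)=0$ gives $\widehat\theta_t(1)+\widehat\theta_t(2)=\hw_t/5+\bigO(\beta_0)$, uniformly in $t$. Consequently
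\[
1.01\ge\hw_t^2+\tfrac12\bigl\{\widehat\theta_t(1)+\widehat\theta_t(2)\bigr\}^2=1.02\,\hw_t^2+\bigO(\beta_0).
\]
For small enough $\beta_0$, this keeps $\hw_t$ a fixed distance from $\omega^\mu=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ball}]
Let $\bn=(0,\bth_{\be})/\|\bth_{\be}\|$, so that $\bA\bn=0$ and $\bI-\bPi=\bn\bn^\top$. We measure the error from the segment of solutions
\[
Z=\{\bTh^*+v\bn:|v|\le v_0\}\subset\Ball,\qquad v_0=\sqrt{\Rad^2-\|\bTh^*\|^2}.
\]
Redefine $\bx_t=\hTh_t-\Pi_Z\hTh_t$, where $\Pi_Z$ is the Euclidean projection onto $Z$, and redefine $\bY_t$ and $u_t$ accordingly. This does not increase $u_0$, and $\loss_t=\E\|\bPi\bx_t\|^2\le u_t\le4\Rad^2$ for $t\ge1$. We still have $\bA\hTh_t+\bb=\bA\bx_t$. Since $\Gamma$ fixes $Z$ and both projections are non-expansive,
\[
\|\bx_{t+1}\|\le\|\hTh_{t+1}-\Pi_Z\hTh_t\|\le\|\bx_t+\beta_t\bD_t\bg_t\|,\qquad
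\|\bx_{t+1}-\bx_t\|\le2\|\hTh_{t+1}-\hTh_t\|.
\]
Apart from the drift inequality, these are all the properties of $\bx_t$ used in Appendix \ref{app:main}.

We claim that $(\bn^\top\bx_t)^2\le\eta\|\bx_t\|^2$ for $t\ge1$. If $|\bn^\top\hTh_t|\le v_0$, the left side is zero. Otherwise, by symmetry, suppose $\bn^\top\hTh_t>v_0$. Then $\Pi_Z\hTh_t=\bTh^*+v_0\bn$ has norm $\Rad\ge\|\hTh_t\|$, so $\bx_t^\top(\bTh^*+v_0\bn)\le0$. Hence
\[
0\le v_0\,\bn^\top\bx_t\le-\bx_t^\top\bTh^*\le\|\bTh^*\|\,\|\bPi\bx_t\|.
\]
Squaring and substituting $\|\bPi\bx_t\|^2=\|\bx_t\|^2-(\bn^\top\bx_t)^2$ proves the claim.

Lemma \ref{lem:drift} now gives $\bx_t^\top\bA\bx_t\le-(1-2\eta)\Delta\|\bx_t\|^2/2$, so Appendix \ref{app:main} applies with $(1-2\eta)\Delta$ in place of $\Delta$. Finally, since $u_0\le4\Rad^2$, all three terms of the resulting bound for decaying step-sizes are absorbed by the remainder in \eqref{eq:source}.
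\end{proof}

\section{Supporting lemmas}
We first show that the noise forgets the past. The eligibility trace is handled one lag at a time.

\begin{lemma}\label{lem:forget}
For $0\le k\le t$, we have $\|\E(\bN_t\mid\F_k)\|_F\lesssim\varepsilon_{t-k}$.
\end{lemma}
\begin{proof}
Expanding $\bz_t$ gives $[\bA_t,\bb_t]=\sum_{j=0}^t\lambda^j\bH_j(S_{t-j},S_t,S_{t+1})$, where
\[
\bH_j(S_{t-j},S_t,S_{t+1})=\begin{bmatrix}-c_\alpha1_{\{j=0\}}&0&c_\alpha R_t1_{\{j=0\}}\\-\bphi_{t-j}&\bphi_{t-j}(\bphi_{t+1}-\bphi_t)^\top&R_t\bphi_{t-j}\end{bmatrix},
\qquad\|\bH_j\|_F\lesssim1 .
\]
With $\bpsi_j(i)=\E\{\bH_j(S_0,S_j,S_{j+1})\mid S_0=i\}$, the steady-state mean is $[\bA,\bb]=\sum_{j\ge0}\lambda^j\sum_i\pi_i\bpsi_j(i)$. Put $n=t-k$. For $j\le n$, the Markov property gives
\[
\E\{\bH_j(S_{t-j},S_t,S_{t+1})\mid\F_k\}=\sum_i\bP^{n-j}(S_k,i)\,\bpsi_j(i),
\]
which is within $\bigO(\rho^{n-j})$ of $\sum_i\pi_i\bpsi_j(i)$ by \eqref{eq:ergodic}. The terms with $j>n$ contribute $\bigO(\lambda^n)$ to each series. Hence $\|\E(\bN_t\mid\F_k)\|_F\lesssim\sum_{j=0}^n\lambda^j\rho^{n-j}+\lambda^n\lesssim(n+1)q^n$.
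\end{proof}

It remains to prove the drift inequality.

\begin{proof}[Proof of Lemma \ref{lem:drift}]
The matrix $\bP^{(\lambda)}$ is stochastic with stationary distribution $\bpi$. It is irreducible because $\bP^{(\lambda)}\ge(1-\lambda)\bP$ entrywise. For $f=\bPhi\by$, expanding the square shows that
\[
Q(\by)=\frac12\sum_{i,j}\pi_iP^{(\lambda)}_{ij}(f_i-f_j)^2 .
\]
This vanishes only when $f$ is constant, which for $\by\in\OO$ forces $\by=0$. Thus $\Delta>0$. Adding a constant to $f$ does not change the sum, so $Q(\by)=Q(\Pi_\OO\by)\ge\Delta\|\Pi_\OO\by\|^2$ for every $\by$.

Let $w=L^2/\Delta^2$. The root in \eqref{eq:ratio} is $\Delta\sqrt{w(w-1)}$, so $w\ge1$ and the root is at least $\Delta(w-1)$. Hence $c_\alpha\ge\Delta w=L^2/\Delta\ge\Delta$.

In steady state, $\bz_t$ has mean $L\bPhi^\top\bpi$, of norm at most $L$. The matrix $\bz_t(\bphi_{t+1}-\bphi_t)^\top$ has mean
\[
\sum_{j\ge0}\lambda^j\bPhi^\top\bM(\bP^{j+1}-\bP^j)\bPhi=-\bPhi^\top\bM(\bI-\bP^{(\lambda)})\bPhi .
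\]
Let $\bx=(a,\by)$. Since $L^2\le c_\alpha\Delta$, we have $L|a|\|\by\|\le(c_\alpha a^2+\Delta\|\by\|^2)/2$, and so
\[
\bx^\top\bA\bx\le-c_\alpha a^2+L|a|\|\by\|-\Delta\|\Pi_\OO\by\|^2
\le-\frac{c_\alpha}2a^2-\frac\Delta2\|\by\|^2+\Delta\|\by-\Pi_\OO\by\|^2 .
\]
As $c_\alpha\ge\Delta$, this gives the stated inequality.

In particular, $\bPi\bA$ is invertible on $\R\times\OO$, so exactly one $\bTh^*\in\R\times\OO$ solves $\bPi(\bA\bTh^*+\bb)=0$. The first row shows that its first coordinate is $\omega^\mu$. If $\OO=\R^d$, we are done. Otherwise $\bPhi\bth_{\be}=\be$ for some $\bth_{\be}$, and $\bth_{\be}^\top\bz_t=L$ in steady state. The inner product of $(0,\bth_{\be})$ with $\bA\bTh^*+\bb$ is then $L$ times the steady-state mean of $R_t-\omega^\mu+(\bphi_{t+1}-\bphi_t)^\top\bth^*$, which is zero. Hence $\bA\bTh^*+\bb=0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{APM} S. Agrawal, Prashanth L.A., and S. T. Maguluri. Markov chain variance estimation: A stochastic approximation approach. arXiv:2409.05733, 2024.

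\bibitem{BM} F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{BMP} A. Benveniste, M. M\'etivier, and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{BRS} J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. In \emph{Conference on Learning Theory}, 2018. arXiv:1806.02450.

\bibitem{HM} S. U. Haque and S. T. Maguluri. Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. arXiv:2410.21704, 2024.

\bibitem{KCL} H. Kim, D. D. Cho, and E. Laber. Implicit updates for average-reward temporal difference learning. arXiv:2510.06149, 2025.

\bibitem{KL} H. Kim and E. Laber. Implicit Q-learning and SARSA: Liberating policy control from step-size calibration. arXiv:2601.18907, 2026.

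\bibitem{KTL} H. Kim, P. Toulis, and E. Laber. Stabilizing temporal difference learning via implicit stochastic recursion. arXiv:2505.01361, 2025.

\bibitem{KY} H. J. Kushner and G. G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.

\bibitem{LO} W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak--Ruppert averaging. arXiv:2606.24981, 2026.

\bibitem{LP} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.

\bibitem{LXZ} X. Liu, Z. Xie, and S. Zhang. Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift. arXiv:2605.07104, 2026.

\bibitem{McLeish} D. L. McLeish. A maximal inequality and dependent strong laws. \emph{Annals of Probability}, 3(5):829--839, 1975.

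\bibitem{Mitra} A. Mitra. A simple finite-time analysis of TD learning with linear function approximation. arXiv:2403.02476, 2024.

\bibitem{SY} R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. In \emph{Conference on Learning Theory}, 2019. arXiv:1902.00923.

\bibitem{Tian} H. Tian, Z. Chen, I. Ch. Paschalidis, and A. Olshevsky. Bridging the gap between average and discounted TD learning. arXiv:2605.02103, 2026.

\bibitem{TVR99} J. N. Tsitsiklis and B. Van Roy. Average cost temporal-difference learning. \emph{Automatica}, 35(11):1799--1808, 1999.

\bibitem{ZZM} S. Zhang, Z. Zhang, and S. T. Maguluri. Finite sample analysis of average-reward TD learning and $Q$-learning. In \emph{Advances in Neural Information Processing Systems 34}, 2021.
\end{thebibliography}
\end{document}
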